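# HOW MANY ROWS DOES A HORIZON COST? NEAR-OPTIMAL TRAJECTORY CORESETS FOR SMOOTH CONVEX LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Krylov coresets preserve the least-squares objective along $T$ steps of gradient descent (GD) using a number of rows nearly linear in $T$. We determine the optimal dependence on $T$, up to logarithmic factors, for the whole class of linear models with nonnegative smooth convex losses. We assume the standard constant step size and an initial loss within a constant factor of the optimum. The loss can then be preserved within $1\pm\epsilon$ at all iterates by $\widetilde O(T^{1/4}/\sqrt\epsilon)$ weighted rows, on their convex hull by $\widetilde O(T^{1/3}/\epsilon^2)$ rows, and on their bounded affine combinations by $\widetilde O(T/\epsilon^2)$ rows. None of these bounds depends on the dimension or the number of rows. All three are tight for logistic regression, up to logarithmic factors, when $T^{-1/13}\le\epsilon\le\epsilon_0$ for a constant $\epsilon_0$. For Huber regression at fixed small accuracy, the optimal exponent of $T$ is $1/4$ on all three sets.

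## 1 INTRODUCTION

Least squares, logistic regression and Huber regression all minimize an objective of the form

$$F(x)=\sum_{i=1}^n\varphi_i(a_i^\top x-b_i),$$

where $a_i^\top$ is a row of $A\in\mathbb R^{n\times d}$ and each $\varphi_i$ is nonnegative, smooth and convex. Gradient descent produces the iterates

$$x_{t+1}=x_t-\eta\nabla F(x_t).$$

A coreset replaces the sum by a few weighted terms. If it must be accurate at every $x$, its size grows with $d$, and for logistic regression it may need nearly linearly many rows (Munteanu et al., 2018).

Anonymous (2027) proposed to protect only the region that the optimizer reaches. For least squares, they preserve the objective on the affine span of $T$ iterates with $\widetilde O(T/\epsilon^2)$ rows. They also introduce the *stable family* of bounded affine combinations of the iterates, and give it a weak coreset of size $\widetilde O(T/\epsilon)$. Both bounds charge one dimension for every step. They concern a single loss and come without lower bounds. This leaves the underlying question open: *how many rows does a horizon of $T$ steps really cost?*

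We answer this question for smooth convex losses. Counting dimensions gives the wrong answer. The iterates cost $T^{1/4}$ rows. Their convex hull, which contains every weighted average of checkpoints, costs $T^{1/3}$. Allowing any fixed amount of extrapolation raises the cost to $T$.

The upper bounds come from two properties of GD on a convex function. The trajectory is close to a polygon with few vertices, and the slopes $\varphi_i'$ of the individual rows change little in aggregate. Together these limit how many rows can take turns carrying the loss. The lower bounds use groups of rows whose gradients cancel or vanish. Such rows can have large losses at different points without steering the trajectory.

### 1.1 Our Contributions

The table gives the worst-case coreset size up to logarithmic factors. The upper bounds assume the step size and constant-factor initialization of Section 2. The lower bounds hold for large $T$ and $T^{-1/13}\le\epsilon\le\epsilon_0$.

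| Protected set | Optimal size | Upper bound | Tight for |
|---|---|---|---|
| Iterates | $T^{1/4}/\sqrt\epsilon$ | Theorem 3.4 | logistic, Huber |
| Convex hull | $T^{1/3}/\epsilon^2$ | Theorem 4.3 | logistic |
| Stable family, fixed radius $R>1$ | $T/\epsilon^2$ | Theorem 4.4 | logistic |

- **Sublinear coresets for every smooth convex loss.** The first two bounds need no regularization, conditioning or row-norm assumption. With additive error $\epsilon F(x_0)$, they hold from any initial point.
- **Stable families.** The stable family has a strong coreset of size $\widetilde O(T/\epsilon^2)$ for every loss in the class. For Huber-type losses, which include the square loss, $\widetilde O(T^{1/4}/\epsilon^2)$ rows suffice.
- **Matching lower bounds.** Theorem 5.1 applies to all nonnegative weightings, however they are computed, on instances of size polynomial in $T$.

Like the strong Krylov coreset, our coresets are built from the full-data trajectory and preserve objective values on a set that it determines. We do not claim that running GD on the coreset reproduces the trajectory. We also do not claim optimality for least squares alone.

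### 1.2 Other Related Work

**Coresets for linear models.** Carathéodory's theorem preserves the loss at all iterates with $T+1$ rows. For the Huber loss, applying the sparsifiers of Jambulapati et al. (2024) to the span of the iterates gives size nearly linear in $T$. Known bounds for logistic regression depend on $d$ and a data complexity parameter (Munteanu et al., 2018; Mai et al., 2021), or remove $d$ by adding a regularizer (Alishahi & Phillips, 2024; Alishahi et al., 2026). Sequential coresets (Huang et al., 2021) are rebuilt as the iterate moves.

**Regularity of gradient methods.** Gradient norms decrease along GD on a smooth convex function (see Barzilai et al., 2025). Our estimate (3) is a discrete counterpart of the order-$3/2$ time regularity of convex gradient flows (Savaré, 1996). A similar telescoping of gradient norms appears in Nochetto et al. (2000).

**Tools.** We use the dyadic argument of Rademacher and Menshov, the partial colorings of Lovett & Meka (2015), and the reweighting scheme of Reis & Rothvoss (2020). The sampling analysis combines Maurey-type rounding and chaining with the self-bounding step of Rudelson (1999). In the lower bounds, the factors $\epsilon^{-2}$ come from cuts, as in Andoni et al. (2016), and from the hypercube, as in Li et al. (2021). Isolating rows by halfspaces follows Munteanu et al. (2018).

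## 2 PRELIMINARIES

Throughout, each $\varphi_i:\mathbb R\to[0,\infty)$ is convex with a 1-Lipschitz derivative, $\eta>0$ satisfies $\eta\|A\|_2^2\le1$, $T\ge2$, and $\epsilon\in(0,1)$. The logistic loss is $\ln(1+e^u)$. The Huber loss with threshold $\nu$ is $\int_0^{|u|}\min\{s,\nu\}\,ds$. The losses are of *Huber type* if $\varphi_i(0)=0$ and

$$c\min\{|u|,\nu_i\}\le|\varphi_i'(u)|\le\min\{|u|,\nu_i\}$$

for some $\nu_i\in(0,\infty]$ and a fixed constant $c>0$. The notation $\widetilde O,\widetilde\Omega$ hides powers of $\log(TR\rho/\epsilon)$, with $R,\rho$ defined below, and no dependence on $n$ or $d$.

**Protected sets.** Let $\mathcal P_T=\{x_0,\dots,x_T\}$. For $R\ge1$, the stable family is

$$\mathcal X_{T,R}=\Big\{\sum_{t=0}^T\lambda_tx_t:\ \sum_t\lambda_t=1,\ \|\lambda\|_1\le R\Big\}.$$

In particular, $\mathcal X_{T,1}$ is the convex hull of $\mathcal P_T$. For $w\in[0,\infty)^n$, put $F_w(x)=\sum_iw_i\varphi_i(a_i^\top x-b_i)$. The *size* of $w$ is its number of nonzero entries.

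**Definition 2.1** (Coreset). The vector $w$ is an $\epsilon$-coreset for $\mathcal X$ if $|F_w(x)-F(x)|\le\epsilon F(x)$ for all $x\in\mathcal X$.

The start is *$\rho$-warm* if $F(x_0)\le\rho F(x)$ on the protected set. This follows from the assumption $F(x_0)\le\rho\inf F$ used for stable families by Anonymous (2027).

**Normalization.** If $F(x_0)=0$, the trajectory is constant and all upper bounds are trivial. Otherwise, with $F_0=F(x_0)$, replace $A$, $b$, $x$, $\varphi_i(u)$ by $\sqrt\eta A$, $b/\sqrt{F_0}$, $x/\sqrt{\eta F_0}$, $\varphi_i(\sqrt{F_0}u)/F_0$. This preserves the assumptions and the trajectory. In the lemmas and proofs for the upper bounds we therefore take $\eta=1$, $\|A\|_2\le1$ and $F_0=1$. Extending the horizon, we also take $T=2^J$.

Write $F_t=F(x_t)$, $g_t=\nabla F(x_t)$ and $\gamma_t=\|g_t\|_2^2$. Row $i$ has residual $r_i(x)=a_i^\top x-b_i$. Its residual, loss and slope at time $t$ are

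$$r_i(t)=r_i(x_t),\qquad f_i(t)=\varphi_i(r_i(t)),\qquad y_i(t)=\varphi_i'(r_i(t)).$$

Its Bregman divergence is $D_i(s,t)=f_i(s)-f_i(t)-y_i(t)(r_i(s)-r_i(t))\ge0$, and $D=\sum_iD_i$.

**Multiscale differences.** A *window* is an interval $[\tau,2\tau]$ with $\tau\in\{1,2,4,\dots,T/2\}$. The grid $G_\ell$ consists of $0$ and the points dividing each window into $\min\{2^\ell,\tau\}$ equal parts, endpoints included. Thus $|G_\ell|\le J2^\ell+2$, and $G_J$ contains every time.

For a sequence $f$, let $\Delta_0f=(f(t)-f(0))_{t\in G_0}$. For $\ell\ge1$, let $\Delta_\ell f$ list the numbers $f(m)-\frac12(f(s)+f(t))$, where $m\in G_\ell\setminus G_{\ell-1}$ and $s<t$ are its neighbors in $G_{\ell-1}$. Successive piecewise-linear interpolation gives

$$f(t)=f(0)+\sum_{\ell=0}^J\langle\Delta_\ell f,\theta_\ell(t)\rangle,\qquad\|\theta_\ell(t)\|_1\le1,\tag{1}$$

where $\theta_\ell(t)$ does not depend on $f$. Truncating the sum at level $\ell$ gives the interpolant on $G_\ell$. We set $c_{i\ell}=\Delta_\ell r_i$.

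## 3 CORESETS FOR THE ITERATES

We preserve the loss exactly on a coarse grid of times and balance the finer differences by discrepancy. This works because the finer differences are small after summing over rows.

**Regularity of the trajectory.** Both estimates below have right-hand sides that telescope over consecutive intervals.

**Lemma 3.1.** *The sequence $\gamma_t$ is nonincreasing, $\gamma_t\le2/(t+1)$, and $\|x_s-x_t\|_2^2\le2|s-t|$. For $s\le t$,*

$$D(s,t)\le3(F_s-F_t).\tag{2}$$

*If moreover $m=(s+t)/2$ is an integer, then*

$$\big\|x_m-\tfrac12(x_s+x_t)\big\|_2^2\le\tfrac14(t-s)^2(\gamma_s-\gamma_t).\tag{3}$$

**From the trajectory to the rows.** Let $L_i=\max_{t\le T}|y_i(t)|$ be the largest slope of row $i$, and let $M_i(\tau)=\max_{t\le\tau}f_i(t)$ be its peak loss up to time $\tau$.

**Lemma 3.2.** *The following bounds hold.*

1. $\sum_i\|c_{i\ell}\|_2^2\le4T/4^\ell$ *for $\ell\ge0$.*
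2. $\sum_iL_i^2=O(J^2)$.
3. $\sum_i\|\Delta_\ell f_i\|_2=O(J\sqrt T/2^\ell)$ *for $\ell\ge1$.*
4. $\sum_iM_i(\tau)=O(J\tau^{1/4})$ *for every power of two $2\le\tau\le T$.*

Part 4 explains the fourth root. A grid of $N$ times contributes at most $N$ to the total peak loss, and all the times in between contribute about $\sqrt T/N$.

**Row selection.** The next lemma handles exact and approximate constraints together.

**Lemma 3.3.** *Let $z_i\in\mathbb R^k$ and $v_i\in\mathbb R^{k'}$ for $i\in[n]$, and let $V=\sum_i\|v_i\|_2$. There is $w\ge0$ of size at most $64(k+1)$ with $\sum_iw_iz_i=\sum_iz_i$ and $\|\sum_i(w_i-1)v_i\|_\infty\le6V/(k+1)$.*

These lemmas give our first result. The proofs are in Appendix A.

**Theorem 3.4.** *For every initial point, there is $w\ge0$ of size $O(T^{1/4}\epsilon^{-1/2}\log^{3/2}T)$ such that*

$$|F_w(x_t)-F(x_t)|\le\epsilon F(x_0)\qquad(0\le t\le T).$$

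*Hence, for a $\rho$-warm start, $\mathcal P_T$ has an $\epsilon$-coreset of size $\widetilde O(T^{1/4}\sqrt{\rho/\epsilon})$.*

## 4 CORESETS FOR COMBINATIONS OF ITERATES

For combinations of iterates we use importance sampling. Peak losses alone no longer control the error, because averaging iterates can switch rows on and off in many different patterns.

**A sampling bound.** Let $\mathcal X\subseteq\mathcal X_{T,R}$. Suppose that on the interval $r_i(\mathcal X_{T,R})$ the function $\psi_i$ is $\bar L_i$-Lipschitz with values in $[0,\bar M_i]$. Define

$$S=\max\Big\{1,\sum_i\bar M_i\Big\},\qquad V_\ell=R\sum_i\bar L_i\|c_{i\ell}\|_2,\qquad K=S+\sum_{\ell=0}^J\min\{V_\ell,2^\ell S\}.$$

A distribution $p$ on $[n]$ is *admissible* if $\Gamma p_i\ge\bar M_i/S$ and $\Gamma p_iV_\ell\ge R\bar L_i\|c_{i\ell}\|_2$ for all $i,\ell$, with $\Gamma=O(J^2)$. Averaging the normalized score vectors gives such a distribution. For independent draws $i_1,\dots,i_m$ from $p$, put

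$$\Psi(x)=\sum_i\psi_i(r_i(x)),\qquad\widehat\Psi(x)=\frac1m\sum_{k=1}^m\frac{\psi_{i_k}(r_{i_k}(x))}{p_{i_k}}.$$

**Lemma 4.1.** *If $p$ is admissible and $m,S,V_\ell$ are polynomially bounded in $TR\rho/\epsilon$, then*

$$\mathbb E\sup_{\mathcal X}|\widehat\Psi-\Psi|=\widetilde O\bigg(\Big(\frac Km\,\mathbb E\sup_{\mathcal X}\widehat\Psi\Big)^{1/2}\bigg).$$

**Splitting each loss.** We apply this bound to pieces of the losses. Let $\tau$ be the least power of two with $\tau\ge T^{2/3}$, and call the times in $[\tau,T]$ *late*. For $0\le\kappa<J$, group the late times by the value of $\lfloor2^\kappa F_t\rfloor$, and let $P_\kappa$ contain the last time of each group. Let $P_J$ contain all late times. These sets are nested, and $|P_\kappa|\le2^\kappa+1$. Define

$$\alpha^\pm_{i\kappa}=\max\Big\{0,\ \max_{t\in P_\kappa}\big(\pm y_i(t)\big)\Big\}\le L_i.$$

Slopes that first appear in a fine set $P_\kappa$ are harder to control. By (2), however, they account for little loss.

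**Lemma 4.2.** *On $r_i(\mathcal X_{T,1})$ there is a decomposition into nonnegative functions*

$$\varphi_i=\psi_i^*+\sum_{\kappa=0}^J(\psi^+_{i\kappa}+\psi^-_{i\kappa}).$$

*Here $\psi_i^*$ is $L_i$-Lipschitz and at most $M_i(\tau)$, while $\psi^\pm_{i\kappa}$ is convex and $\alpha^\pm_{i\kappa}$-Lipschitz. For all $x\in\mathcal X_{T,1}$ and all $\kappa,\ell$,*

$$\sum_i\psi^\pm_{i\kappa}(r_i(x))\le6\cdot2^{-\kappa},\qquad\sum_i\alpha^\pm_{i\kappa}\|c_{i\ell}\|_2=\widetilde O(2^{\kappa/2}T^{1/3}).\tag{4}$$

> **Algorithm 1** Convex-hull coreset
>
> **Input:** the instance, $x_0$, $\eta$, $T$, and a sample size $m$.
> 1. Run GD and record all $r_i(t)$, $f_i(t)$ and $y_i(t)$.
> 2. Form the score vectors $(M_i(T))_i$, $(M_i(\tau))_i$, $(L_i\|c_{i\ell}\|_2)_i$ and $(\alpha^\pm_{i\kappa}\|c_{i\ell}\|_2)_i$ for $0\le\kappa,\ell\le J$.
> 3. Normalize each nonzero score vector to sum to one, and let $p$ be their average.
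> 4. Starting from $w=0$, draw $m$ independent rows from $p$. Add $1/(mp_i)$ to $w_i$ for each draw of $i$.
>
> **Output:** $w$.

Apart from running GD, the algorithm takes $\widetilde O(nT+m)$ operations and loss evaluations. Appendix B proves the two lemmas and the following theorems.

**Theorem 4.3.** *For every initial point and a suitable $m=\widetilde O(T^{1/3}/\epsilon^2)$, with probability at least $9/10$ the output of Algorithm 1 satisfies*

$$|F_w(x)-F(x)|\le\epsilon F(x_0)\qquad(x\in\mathcal X_{T,1}).$$

*Hence, for a $\rho$-warm start, $\mathcal X_{T,1}$ has an $\epsilon$-coreset of size $\widetilde O(\rho^2T^{1/3}/\epsilon^2)$.*

**Theorem 4.4.** *For $R\ge1$ and a $\rho$-warm start, $\mathcal X_{T,R}$ has an $\epsilon$-coreset of size $\widetilde O(\rho R^2T/\epsilon^2)$. For Huber-type losses, size $\widetilde O(\rho R^2T^{1/4}/\epsilon^2)$ suffices.*

## 5 LOWER BOUNDS

**Timers and probes.** A *timer* is a coordinate that GD moves at constant speed until a prescribed time. A second difference of three timers is an affine function of $x$ that traces a tent along the trajectory. *Probes* are rows whose residuals are combinations of such tents. We arrange that the probes exert almost no net force on the timers, so the trajectory is known. The constraint $\|A\|_2\le1$ limits how many probes fit, and this limit produces the three exponents.

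**Theorem 5.1.** *There is $\epsilon_0>0$ such that, for all sufficiently large $T$ and all $T^{-1/13}\le\epsilon\le\epsilon_0$, each of the following holds for some instance with $\eta=1$, $\|A\|_2\le1$, $n\le T^3$ and $F(x_0)\le2\inf F$.*

1. *With logistic loss, and also with Huber loss, every $\epsilon$-coreset for $\mathcal P_T$ has size $\Omega\big((T/\log T)^{1/4}\epsilon^{-1/2}\big)$.*
2. *With logistic loss, every $\epsilon$-coreset for $\mathcal X_{T,1}$ has size $\Omega\big((T/\log T)^{1/3}\epsilon^{-2}\big)$.*
3. *With logistic loss and any fixed $R>1$, every $\epsilon$-coreset for $\mathcal X_{T,R}$ has size $\widetilde\Omega(T/\epsilon^2)$. Here the constant and the threshold on $T$ depend on $R$.*

The instances use offsets $b_i$, and are constructed in Appendix C. Since $\mathcal P_T\subseteq\mathcal X_{T,R}$, part 1 and Theorem 4.4 show that the exponent of $T$ for Huber regression is $1/4$ on all three sets.

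## 6 CONCLUSION

For linear models with smooth convex losses and a warm start, the horizon controls coreset size through the exponents $1/4$, $1/3$ and $1$. They correspond to evaluating, averaging and extrapolating the iterates, and logistic regression attains all three. Two questions remain. Our constructions run full-data GD, and we do not know how many passes are needed to reach the same sizes. For Huber regression on the stable family, the dependence on $\epsilon$ lies between $\epsilon^{-1/2}$ and $\epsilon^{-2}$.

## A PROOFS FOR THE ITERATES

We use a standard fact (Nesterov, 2004, Theorem 2.1.5). If $\Phi$ is convex with a 1-Lipschitz gradient, then

$$\Phi(x)\ge\Phi(y)+\langle\nabla\Phi(y),x-y\rangle+\tfrac12\|\nabla\Phi(x)-\nabla\Phi(y)\|_2^2.\tag{5}$$

Consequently, $x\mapsto x-\nabla\Phi(x)$ is nonexpansive. This applies to $F$ and to each $\varphi_i$.

*Proof of Lemma 3.1.* Inequality (5) at $(x_k,x_{k+1})$ and convexity give

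$$\tfrac12(\gamma_k+\gamma_{k+1})\le F_k-F_{k+1}\le\gamma_k.\tag{6}$$

So $\gamma_k$ is nonincreasing and $\sum_k\gamma_k\le2$. This gives $\gamma_t\le2/(t+1)$ and, by Cauchy–Schwarz, the distance bound. For $s\le t$,

$$D(s,t)=F_s-F_t-\sum_{k=s}^{t-1}\langle g_t,g_k\rangle\le F_s-F_t+\sum_{k=s}^{t-1}\gamma_k\le3(F_s-F_t).$$

Put $h=t-s$. Convexity gives $\langle g_s,x_s-x_t\rangle\ge F_s-F_t$, so (6) yields

$$\sum_{k=s}^{t-1}\|g_k-g_s\|_2^2=\sum_{k=s}^{t-1}\gamma_k+h\gamma_s-2\langle g_s,x_s-x_t\rangle\le\sum_{k=s}^{t-1}(\gamma_s-\gamma_{k+1})\le h(\gamma_s-\gamma_t).$$

Finally,

$$x_m-\tfrac12(x_s+x_t)=\tfrac12\sum_{k=m}^{t-1}(g_k-g_s)-\tfrac12\sum_{k=s}^{m-1}(g_k-g_s),$$

and Cauchy–Schwarz gives (3). □

*Proof of Lemma 3.2.* **Part 1.** Since $\|A\|_2\le1$, it suffices to bound the differences of $x_t$. At level $0$ their squared norms sum to at most $\sum_{t\in G_0}2t\le4T$.

At level $\ell\ge1$, a window $[\tau,2\tau]$ contributes only if $2^\ell\le\tau$. It then has $2^{\ell-1}$ consecutive intervals $[s,t]$ of length $h=\tau/2^{\ell-1}$. Write $d_m=x_m-\frac12(x_s+x_t)$. Summing (3) within the window gives

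$$\sum_m\|d_m\|_2^2\le h^2\gamma_\tau/4\le2\tau/4^\ell.\tag{7}$$

Now sum over windows.

**Part 2.** By (5) and (2), $\sum_i(y_i(s)-y_i(t))^2\le6(F_s-F_t)$ for $s\le t$. For $0\le j\le J$, let $Y_{ij}^2$ be the sum of the squared increments of $y_i$ over the dyadic intervals of length $2^j$ in $[0,T]$. Telescoping gives $\sum_iY_{ij}^2\le6$.

Every interval $[0,t]$ is a union of dyadic intervals of distinct lengths, so $L_i\le|y_i(0)|+\sum_jY_{ij}$. Smoothness and nonnegativity give $y_i(0)^2\le2f_i(0)$. Hence $\|L\|_2\le\sqrt2+\sqrt6(J+1)$.

**Part 3.** Expanding $f_i(s)$ and $f_i(t)$ at time $m$ gives

$$f_i(m)-\tfrac12(f_i(s)+f_i(t))=y_i(m)\,a_i^\top d_m-E_{im},\qquad E_{im}=\tfrac12\big(D_i(s,m)+D_i(t,m)\big)\ge0.$$

By parts 1 and 2, the first terms contribute at most $\sum_iL_i\|c_{i\ell}\|_2=O(J\sqrt T/2^\ell)$. For the second terms, sum the identity over $i$. By (6), $F_s-F_m\le h\gamma_s/2$ and $F_m-F_t\ge h\gamma_t/2$, so

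$$\sum_iE_{im}=\tfrac12(F_s+F_t)-F_m+\langle g_m,d_m\rangle\le\tfrac h4(\gamma_s-\gamma_t)+\sqrt{\gamma_\tau}\,\|d_m\|_2.$$

By (7) and Cauchy–Schwarz, the sum over one window is at most $2^{-\ell}+\sqrt2\,2^{-\ell/2}\le3\sqrt\tau/2^\ell$, using $2^\ell\le\tau$. The sum over windows is $O(\sqrt T/2^\ell)$.

**Part 4.** By (1), $M_i(T)\le\sum_{t\in G_\ell}f_i(t)+\sum_{\ell'>\ell}\|\Delta_{\ell'}f_i\|_2$. Summing over $i$ gives $O(J2^\ell+J\sqrt T/2^\ell)$. Take $2^\ell$ within a factor two of $T^{1/4}$. The same argument applies with horizon $\tau$. □

*Proof of Lemma 3.3.* We use Theorem 4 of Lovett & Meka (2015), in the form obtained by letting its tolerance tend to zero. If $u_j\in\mathbb R^N$ and $\lambda_j\ge0$ satisfy $\sum_je^{-\lambda_j^2/16}\le N/16$, then some $\chi\in[-1,1]^N$ has $|\langle\chi,u_j\rangle|\le\lambda_j\|u_j\|_2$ for all $j$ and has at least $N/2$ coordinates equal to $\pm1$.

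Start from $w=\mathbf 1$. We maintain the $k+1$ equations $\sum_iw_iz_i=\sum_iz_i$ and $\sum_iw_i\|v_i\|_2=V$. Suppose $w$ has size $n'>64(k+1)$. Let $I$ be the set of indices in its support with $w_i\|v_i\|_2\le2V/n'$. Then $N=|I|\ge n'/2$.

Apply the theorem on $I$. Give threshold zero to the $k+1$ vectors $(w_iz_{ij})_{i\in I}$ and $(w_i\|v_i\|_2)_{i\in I}$. Give each nonzero vector $u_j=(w_iv_{ij})_{i\in I}$ the threshold $46V/(n'\|u_j\|_2)$. Since $e^{-s}\le1/s$ and $\sum_j\|u_j\|_2^2\le4NV^2/n'^2$, the sum of exponentials is at most $k+1+64N/46^2\le N/16$.

After possibly negating $\chi$, at least $n'/8$ of its coordinates equal $-1$. Replace $w_i$ by $w_i(1+\chi_i)$ on $I$. The equations are preserved, the size is at most $7n'/8$, and $\sum_iw_iv_i$ moves by at most $46V/n'$ in each coordinate. Repeating gives a geometric series with sum at most $6V/(k+1)$. □

*Proof of Theorem 3.4.* Apply Lemma 3.3 with $z_i=(f_i(t))_{t\in G_\ell}$, padded with zeros to length $k=J2^\ell+2$, and with $v_i=(\Delta_{\ell'}f_i)_{\ell'>\ell}$. Lemma 3.2 gives $V=O(J\sqrt T/2^\ell)$. The sequence $F_w(x_t)-F_t$ vanishes on $G_\ell$. By (1), its absolute value is everywhere at most $6JV/k=O(J\sqrt T/4^\ell)$. This is at most $\epsilon$ for some $2^\ell=O(J^{1/2}T^{1/4}\epsilon^{-1/2})$. For the relative guarantee, replace $\epsilon$ by $\epsilon/\rho$. □

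## B PROOFS FOR COMBINATIONS OF ITERATES

By (1), every $x\in\mathcal X_{T,R}$ has a representation

$$r_i(x)=r_i(0)+R\sum_{\ell=0}^J\langle c_{i\ell},\theta_\ell\rangle,\qquad\|\theta_\ell\|_1\le1,\tag{8}$$

where $\theta_\ell$ is independent of $i$ and has dimension $N_\ell=\widetilde O(2^\ell)$.

*Proof of Lemma 4.1.* Fix the sample. Let $h(x)=(\psi_{i_k}(r_{i_k}(x))/p_{i_k})_{k\le m}\in[0,\Gamma S]^m$. By (8) and admissibility,

$$|h_k(x)-h_k(x')|\le\sum_\ell|\langle v_{k\ell},\theta_\ell-\theta'_\ell\rangle|$$

for vectors $v_{k\ell}$ with $\|v_{k\ell}\|_2\le\Gamma V_\ell$. Levels with $V_\ell=0$ can be omitted.

Fix $\delta\in[1/m,\Gamma S]$, and put $\delta'=\delta/(2J+2)$ and $\zeta=\delta'/(\Gamma V_\ell\sqrt{\ln8m})$. Round the coordinates of $\theta_\ell$ independently and without bias to adjacent multiples of $\zeta$. By Hoeffding's inequality, with probability at least $3/4$ all $m$ inner products change by at most $\delta'$. By Markov's inequality, with probability at least $1/2$ the rounded vector has $\ell_1$ norm at most $2$. So some lattice point has both properties.

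The number of lattice points of $\ell_1$ norm at most $2$ is at most $\min\{(2N_\ell+1)^{2/\zeta},(1+4/\zeta)^{N_\ell}\}$. Combining the levels partitions $h(\mathcal X)$ into classes of $\ell_\infty$ diameter at most $\delta$. The logarithm of their number is

$$\widetilde O\Big(\sum_\ell\min\{V_\ell/\delta,2^\ell\}\Big)=\widetilde O(K/\delta).$$

Let $\widehat\sigma=\sup_{\mathcal X}\widehat\Psi$. Two vectors of $h(\mathcal X)\cup\{0\}$ at $\ell_\infty$ distance $\delta$ satisfy $\frac1m\|h-h'\|_2^2\le2\widehat\sigma\delta$. Chain from $0$ through class representatives at scales $\delta_j=2^{-j}\Gamma S$, stopping at the first $\delta_j<2/m$.

Let $\xi_k$ be independent random signs. By the maximal inequality for finitely many Rademacher sums, the links at scale $\delta_j$ contribute

$$\widetilde O\Big(\sqrt{\widehat\sigma\delta_j\cdot K/(\delta_jm)}\Big)=\widetilde O\big(\sqrt{\widehat\sigma K/m}\big)$$

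to $\mathbb E_\xi\sup_x|\frac1m\sum_k\xi_kh_k(x)|$. There are logarithmically many scales, and the final remainder is at most $2\sqrt{\widehat\sigma/m}$. Symmetrization and Jensen's inequality finish the proof. □

*Proof of Lemma 4.2.* Let $z_i^+$ and $z_i^-$ be the maximum and minimum of $r_i(t)$ over $t\le\tau$. With $\alpha^+_{i,-1}=0$, define

$$\psi^+_{i\kappa}(u)=\int_{z_i^+}^{\max\{u,z_i^+\}}\Big[(\varphi_i'(s)-\alpha^+_{i,\kappa-1})_+-(\varphi_i'(s)-\alpha^+_{i\kappa})_+\Big]ds.$$

The integrand is nondecreasing with values in $[0,\alpha^+_{i\kappa}]$. So this function is nonnegative, convex and $\alpha^+_{i\kappa}$-Lipschitz. Define $\psi^-_{i\kappa}$ to the left of $z_i^-$ by reflection, and let $\psi_i^*$ be the remainder. We treat the plus sign; the other is symmetric.

*The remainder.* On $[z_i^-,z_i^+]$ we have $\psi_i^*=\varphi_i$. If $u\in r_i(\mathcal X_{T,1})$ exceeds $z_i^+$, then $u\le r_i(t)$ for a late $t$, so $\varphi_i'(u)\le\alpha^+_{iJ}$. The sum over $\kappa$ then telescopes to $\int_{z_i^+}^u(\varphi_i')_+$. Hence $\psi_i^*(u)=\min_{[z_i^+,u]}\varphi_i$. It follows that $\psi_i^*$ is $L_i$-Lipschitz with values in $[0,M_i(\tau)]$. In particular, every piece is at most $\varphi_i$.

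*The first bound in (4).* By convexity it suffices to check the iterates. The pieces vanish at times $t\le\tau$, and for $\kappa=0$ their sum is at most $F_t\le1$. Let $\kappa\ge1$ and let $t$ be late. There is $t'\in P_{\kappa-1}$ with $t'\ge t$ and $F_t-F_{t'}\le2^{1-\kappa}$. Since $\alpha^+_{i,\kappa-1}\ge y_i(t')$,

$$\psi^+_{i\kappa}(r_i(t))\le\int_{-\infty}^{r_i(t)}\big(\varphi_i'(s)-y_i(t')\big)_+\,ds\le D_i(t,t').$$

Sum over $i$ and apply (2).

*The second bound in (4).* For late $t$ and any $s\le T$, Lemma 3.1 gives

$$D(s,t)\le1+\|g_t\|_2\|x_s-x_t\|_2\le1+2\sqrt{T/\tau}.$$

The definition of $D_i$ then yields

$$\sum_i|y_i(t)|\,|r_i(s)-r_i(t)|\le F_s+F_t+D(s,t)=O(T^{1/6}).$$

Each entry of $c_{i\ell}$ is a combination of values $r_i(s)$ whose coefficients sum to zero and have $\ell_1$ norm at most $2$. Subtracting $r_i(t)$ from each value gives $\sum_i|y_i(t)|\,\|c_{i\ell}\|_1=O(N_\ell T^{1/6})$.

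Now use both $\alpha^+_{i\kappa}\le\sum_{t\in P_\kappa}|y_i(t)|$ and $\alpha^+_{i\kappa}\le L_i$. With Lemma 3.2, they give

$$\sum_i\alpha^+_{i\kappa}\|c_{i\ell}\|_2=\widetilde O\big(\min\{2^{\kappa+\ell}T^{1/6},\ 2^{-\ell}T^{1/2}\}\big).$$

The minimum is at most the geometric mean, which is $2^{\kappa/2}T^{1/3}$. □

*Proof of Theorem 4.3.* Apply Lemma 4.1 to each piece of Lemma 4.2. Take $\bar M_i=M_i(\tau)$ for $\psi_i^*$ and $\bar M_i=M_i(T)$ otherwise. The distribution of Algorithm 1 is admissible for all pieces. In every case $V_\ell=\widetilde O(\sqrt T/2^\ell)$, so $K=\widetilde O(S+T^{1/4}\sqrt S)$. Lemma 3.2(4) and (4) give

$$K^*=\widetilde O(T^{1/3}),\qquad K_\kappa=\widetilde O\big(\min\{T^{3/8},\,2^{\kappa/2}T^{1/3}\}\big)$$

for the remainder and the pieces of index $\kappa$, respectively.

For a convex piece, $\widehat\Psi$ attains its supremum at an iterate. There it is a sum of independent variables in $[0,\beta]$, where $\beta=\widetilde O(T^{1/4}/m)$. If such a sum $Z$ has mean at most $\sigma$, then $\mathbb Ee^{Z/\beta}\le e^{2\sigma/\beta}$. Therefore

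$$\mathbb E\sup\widehat\Psi\le2\sigma+\beta\ln(T+1),\qquad\sigma=6\cdot2^{-\kappa}.$$

The expected error of this piece is thus

$$\widetilde O\Big(\sqrt{K_\kappa\big(2^{-\kappa}+T^{1/4}/m\big)/m}\Big)=\widetilde O\Big(\sqrt{T^{1/3}/m}+T^{5/16}/m\Big).$$

For the remainder, $\widehat\Psi\le F_w$. Since $F_w$ is convex, the same estimate applies with $\sigma=1$, and $K^*$ gives the same error bound. Sum over the $2J+3$ pieces and apply Markov's inequality. Since $5/16<1/3$, some $m=\widetilde O(T^{1/3}/\epsilon^2)$ suffices. □

*Proof of Theorem 4.4.* Take $\psi_i=\varphi_i$ and put $s_i=\sum_\ell\|c_{i\ell}\|_2$. Then $\|s\|_2\le4\sqrt T$, and (8) gives $|r_i(x)-r_i(0)|\le Rs_i$. Given a Lipschitz bound $\bar L_i$, we may take $\bar M_i=f_i(0)+R\bar L_is_i$. Then $S=1+\sum_\ell V_\ell$ and $K\le2S$.

For general losses, $\bar L_i=|y_i(0)|+Rs_i$ is valid. Cauchy–Schwarz gives $K=O(R^2T)$.

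For Huber-type losses, put $q_i=\max_t\min\{|r_i(t)|,\nu_i\}\le L_i/c$. Since $|r_i(x)|\le R\max_t|r_i(t)|$, we may take $\bar L_i=Rq_i$. Because $q_i\le\nu_i$,

$$q_i|u|\le\frac{q_i^2}2+\int_0^{|u|}\min\{v,\nu_i\}\,dv\le\frac{q_i^2}2+\frac{\varphi_i(u)}c.$$

Thus $\sum_iq_i|r_i(t)|=O(J^2)$ for every $t$, and $V_\ell=\widetilde O(R^22^\ell)$. Lemma 3.2 also gives $V_\ell=\widetilde O(R^2\sqrt T/2^\ell)$. Hence $K=\widetilde O(R^2T^{1/4})$.

In both cases, apply Lemma 4.1 on $\{x\in\mathcal X_{T,R}:F(x)\le\sigma\}$. The expected error $E$ satisfies $E=\widetilde O(\sqrt{K(\sigma+E)/m})$, so $E=\widetilde O(\sqrt{K\sigma/m}+K/m)$. On the stable family, $1/\rho\le F\le S$. Summing over the $O(\log(2\rho S))$ values $\sigma=2^j/\rho$ bounds the expected largest relative error by $\widetilde O(\sqrt{\rho K/m}+\rho K/m)$. Take $m=\widetilde O(\rho K/\epsilon^2)$. □

## C PROOFS OF THE LOWER BOUNDS

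Let $\eta=1$, $x_0=0$ and $B=\lceil100\ln T\rceil$. We no longer normalize $F_0$, and the Huber threshold is $1$. For $u\ge B$, both losses agree with an affine function of slope one up to $T^{-100}$, in value and derivative. For $u\le-B$, the logistic loss and its derivative are at most $T^{-100}$.

We specify a row by its residual, which is an affine function of $x$. Copies of a row form a *type*, and the weight of a type is the total weight of its copies.

Every instance below has $n\le T^3$. Each of its rows has loss at least $1/2$ at a protected point where $F\le T^2$, so coreset weights are at most $4T^2$. Errors of $O(T^{-40})$ per row can therefore be ignored. We call them *negligible*.

We analyze a reference sequence with $\bar x_0=x_0$ and

$$\|\bar x_{t+1}-\bar x_t+\nabla F(\bar x_t)\|_2=O(T^{-90}).\tag{9}$$

Nonexpansiveness gives $\|x_t-\bar x_t\|_2=O(T^{-89})$. We may thus test coresets on combinations of the $\bar x_t$.

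### C.1 Timers

A *timer* with speed $a\le1/4$ and deadline $s$ has its own coordinate $z$ and one row with residual $u=as+\sqrt a\,z$. In isolation it follows $u_{t+1}=u_t-a\varphi'(u_t)$. A *two-sided* logistic timer also has the row $-u$, and follows $u_{t+1}=u_t-a\tanh(u_t/2)$.

**Lemma C.1.** *For $t\le T$, an isolated timer satisfies $|u_t-a(s-t)_+|\le B+1$. The error is at most $T^{-99}$ if $a(s-t)\ge B$. For a two-sided timer with $a=1/4$, it is also at most $T^{-99}$ when $t\ge s+24B$.*

*Proof.* Each step lowers $u_t$ by an amount in $[0,a]$, and by at least $a-T^{-100}$ while $u_t\ge B$. Hence $a(s-t)\le u_t\le\max\{B,a(s-t)+T^{-99}\}$. Huber and two-sided timers stay nonnegative. A logistic timer moves by at most $T^{-100}$ per step below $-B$, so it stays above $-B-1$. Finally, $\tanh(u/2)\ge\min\{u,1\}/3$ for $u\ge0$. So a two-sided timer with $a=1/4$ falls from $B$ to $1$ within $12B$ steps, and to $e^{-B}$ within $12B$ more. □

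A *bank* $(N,h,a)$ consists of timers $u^{(0)},\dots,u^{(2N)}$ with speed $a$ and deadlines $s_k=(2N+k)h$. In all our uses its initial loss is $\Theta(aN^2h)$. Define the affine functions

$$\beta_j=\frac{u^{(2j-2)}-2u^{(2j-1)}+u^{(2j)}}{ah}\quad(j\in[N]),\qquad\bar\beta=\frac1N\sum_j\beta_j.$$

Then $\beta(x_0)=0$, and the linear part of $\beta$ has squared operator norm at most $16/(ah^2)$. When the timers run in isolation, $\beta_j$ is within $5B/(ah)$ of the tent of height one supported on $[s_{2j-2},s_{2j}]$. We call $s_{2j-1}$ its *peak* and $s_{2j}$ its *foot*.

The timer rows form a matrix of squared norm at most $1/2$. To get $\|A\|_2\le1$, it suffices to prove the same bound for the remaining rows.

### C.2 The iterates

*Proof of Theorem 5.1(1).* For a small constant $c$, set

$$N=\lfloor c(T/B)^{1/4}\epsilon^{-1/2}\rfloor,\qquad h=\lfloor T/(4N)\rfloor,\qquad H=\epsilon NB.$$

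Take a bank $(N,h,1/4)$, with initial loss $G=\Theta(NT)$, and let $W=\lceil G/(NB)\rceil$. For each $j\in[N]$, add $W$ probes with residual

$$2B+H(\beta_j-\bar\beta).$$

The probe matrix has squared norm at most $64WH^2/h^2=O(\epsilon^2N^4B/T)\le1/2$. By Jensen's inequality, the probe loss is always at least its initial value $NW\varphi(2B)\ge G$. Thus $F_0\le2\inf F$ and $\epsilon F_0=\Theta(HW)$.

Let the timers run in isolation. The tent error is $O(B/h)=o(1/N)$, so all probe residuals stay above $B$. The linear parts of the probes sum to zero, and (9) follows.

Let $w$ be an $\epsilon$-coreset, with weight $w_j$ on probe type $j$. From $F_w(x_0)\le2F_0$, the timers have total weight $O(F_0/T)$, and $\sum_jw_j=O(NW)$. Replacing each timer loss by $(s_k-t)_+/4$ and each $\beta_j$ by its tent therefore changes $F_w$ by $o(HW)$. At time $s_{2N}$ the timers contribute $o(F_0)$, so $\sum_jw_j=\Omega(NW)$.

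For $1\le j<N$, take the second difference of $t\mapsto F_w(\bar x_t)$ at $s_{2j}$ with spacing $h$. The idealized timer losses are convex in $t$, so this difference is at least

$$H\Big(w_j+w_{j+1}-\frac2N\sum_kw_k\Big)-o(HW).$$

For $F$, the same difference is $h/4+o(HW)=O(HW)$, since $h=O(F_0/N^2)$ and $N^2\ge1/\epsilon$. The two differences agree within $O(\epsilon F_0)$. Hence every $w_j$ is $O(W)$, and $\Omega(N)$ of them are nonzero. □

### C.3 The convex hull

*Proof of Theorem 5.1(2).* **Construction.** Let $C$ be a large constant divisible by $128$, and set

$$q=\lfloor(T/(CB))^{1/6}\rfloor,\quad T'=CBq^6,\quad H=qB,\quad W=Cq^2,\quad\omega=q^2W,\quad G=\omega H=T'/q.$$

We use only the first $T'\le T$ steps. Take two banks:

- an *early* two-sided bank $(q,\,T'/(128q^3),\,1/4)$, with tents $\beta_j$ and last deadline $\tau=T'/(32q^2)$;
- a *late* bank $(2q,\,T'/(8q),\,q^{-2})$, with tents $\beta_k'$ and deadlines in $[T'/2,T']$.

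On one further coordinate $z$, define $v=20B+z\sqrt{5H/(\omega T')}$, and add a *clock row* with residual $\omega(v+7H)$. For all $j,k,l\in[q]$, add $W$ probes of type $(j,k,l)$ with residual

$$v+8H(\beta_j-\bar\beta)-qH(\beta'_k+\beta'_{q+l}).$$

Add $q^3W$ further probes with residual $v+H\sum_{k\le2q}\beta'_k$. There are $2q\omega$ probes, and their residuals sum identically to $2q\omega v$. Finally, add a zero row whose constant loss equals the initial loss of all other rows. Then $F_0=\Theta(G)$ and $F_0\le2\inf F$.

Among the non-timer rows, the column of $z$ has squared norm $O(1/q)$. The early and late column blocks have squared norms

$$O\big(q^2WH^2\cdot q^6/T'^2\big)\quad\text{and}\quad O\big(q^4WH^2\cdot q^4/T'^2\big).$$

Both are $O(1/C)$, so $\|A\|_2\le1$.

**The trajectory.** In the reference sequence the timers run in isolation, and

$$v_{t+1}=v_t-\frac{5H}{T'}\big(1+2q\varphi'(v_t)\big).$$

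This is the GD update obtained if the clock row has slope one and every probe has slope $\varphi'(v_t)$. We have $v_t\ge19B$ for $t\le2\tau$. The term containing $\varphi'$ is negligible once $v_t\le-B$, so $v_t=-5Ht/T'+O(B)$ throughout. In particular, the clock residual exceeds $B$. There are three ranges of time.

- For $t\le2\tau$, all $|\beta'_k|\le T^{-98}$, and every probe residual is at least $19B-8B-o(B)\ge B$.
- For $2\tau\le t\le T'/4$, all $|\beta_j|$ and $|\beta_k'|$ are at most $T^{-98}$, so every probe residual is $v_t+O(T^{-97})$.
- For $T'/4\le t\le T'$, both $v_t$ and every probe residual are at most $-\frac54H+H+O(B)\le-B$.

Here we used that the tent errors of both banks are $O(q^{-3})$. In each range, all probe slopes equal $\varphi'(v_t)+O(T^{-97})$. This proves (9).

**Test points.** Fix $j$. Let $e_0$ be the reference iterate at the foot of $\beta_j$. Let $e_1$ be the average of $e_0$ and the reference iterate at the peak of $\beta_j$.

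For $U\subseteq[2q]$, let $y_U$ be the average over $k\in[2q]$ of the reference iterate at the peak of $\beta_k'$ if $k\in U$, and at its foot otherwise. At $y_U$ the early timer residuals are negligible, and

$$v=-\tfrac{15}4H+O(B),\qquad\beta'_k=\frac{\mathbf 1[k\in U]}{2q}+O(q^{-3}).$$

At $\frac12(e_1+y_U)$, the residual of type $(j,k,l)$ is therefore

$$\frac H8-\frac H4\big(\mathbf 1[k\in U]+\mathbf 1[q+l\in U]\big)+O(B).$$

All other probe residuals there are below $-H$. At $\frac12(e_0+y_U)$, all probe residuals are below $-H$.

For an $\epsilon$-coreset $w$, consider the mixed difference

$$F_w\big(\tfrac{e_1+y_\emptyset}2\big)-F_w\big(\tfrac{e_1+y_U}2\big)-F_w\big(\tfrac{e_0+y_\emptyset}2\big)+F_w\big(\tfrac{e_0+y_U}2\big).$$

Up to negligible errors, the early timers cancel because their residuals do not depend on $U$. The late timers and the clock row cancel because their residuals exceed $B$ at all four points, where the loss is affine. The zero row cancels too.

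The probes with first index $j$ have residual $4H+O(B)$ at $e_1$, so their total weight is $O(G/H)$. The mixed difference thus equals

$$\frac H8\sum_{k\in U\text{ or }q+l\in U}w_{jkl}+O(G/q).$$

The same formula holds for $F$ with $w_{jkl}=W$, and the two mixed differences agree within $O(\epsilon G)$.

**Counting rows.** Put $E_{kl}=w_{jkl}/W-1$, and note that $q\ge\epsilon^{-2}$ for large $T$. Comparing a general $U$ with $U=[2q]$ shows that the sum of $E$ over every combinatorial rectangle is $O(\epsilon q^2)$ in absolute value. So the rows $E_k$ satisfy $\sum_k|\langle E_k,\sigma\rangle|=O(\epsilon q^2)$ for every $\sigma\in\{\pm1\}^q$.

Apply this with $\sigma=\mathbf 1$, and also average over $\sigma$ using Khintchine's inequality. For at least $q/2$ values of $k$,

$$|\langle E_k,\mathbf 1\rangle|+\|E_k\|_2\le C'\epsilon q\le q/4,$$

where $C'$ is absolute and $\epsilon_0$ is small. For such a $k$, let $d_k$ count the indices $l$ with $w_{jkl}>0$. The other entries of $E_k$ equal $-1$, so

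$$q-d_k+\langle E_k,\mathbf 1\rangle\le\sqrt{d_k}\,\|E_k\|_2.$$

Thus $d_k\ge\min\{q/2,(4C'\epsilon)^{-2}\}=\Omega(\epsilon^{-2})$. Summing over $k$ and $j$ gives $\Omega(q^2/\epsilon^2)$ rows. □

### C.4 The stable family

*Proof of Theorem 5.1(3).* **Construction.** We may assume $R\le3/2$. For small constants $c_R$ and $c$, let $k$ and $k'$ be the largest integers with

$$2^k\le c_RT/\log^{10}T,\qquad2^{k'/2}(k'+2)^2\le c/\epsilon.$$

For small $\epsilon_0$ we have $k'\ge0$. Set

$$N=1+k+k'=O(\log T),\qquad\mu=\frac{R-1}{2N},\qquad W=\Big\lceil\frac{NT}{2^{k'}B}\Big\rceil.$$

Take a bank $(N,\lfloor T/(4N)\rfloor,1/4)$, and split its tents as $(\beta^0,\beta^1,\beta^2)\in\mathbb R\times\mathbb R^k\times\mathbb R^{k'}$. For each $\sigma\in\{\pm1\}^k$ and $\xi\in\{\pm1\}^{k'}$, add $W$ probes with residual

$$\frac B\mu\Big(N\langle\sigma,\beta^1\rangle+\frac12\langle\xi,\beta^2\rangle-2N-\frac{2N}\mu\beta^0\Big).$$

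Add a zero row as before, so that $F_0=\Theta(NT)$ and $F_0\le2\inf F$.

There are $O(2^kNT/B)$ probes, and each has squared row norm $O(B^2N^4/(\mu^4T^2))$. Their squared Frobenius norm is therefore at most $1/2$ for small $c_R$. When the timers run in isolation, at most one ideal tent is nonzero at a time. All probe residuals then stay below $-B$, and (9) holds.

**Test points.** For $z\in[-1,1]^N$, consider

$$x(z)=\bar x_0+\mu\sum_{j=1}^Nz_j(\bar x_{s_{2j-1}}-\bar x_0).$$

Its coefficients sum to one and have $\ell_1$ norm at most $R$. Moreover, $\beta(x(z))=\mu z+\widetilde O(1/T)$. Since $\mu N\le1/4$, every timer residual at $x(z)$ lies between $B$ and $T$.

Fix $\sigma$, a vector $\theta\in\{\pm1\}^{k'}$, and an integer $s\in[-2,k'+2]$. Choose

$$z=\Big(-1+\frac{\mu(Nk+k'/2-s)}{2N},\ \sigma,\ \theta\Big)\in[-1,1]^N.$$

With $\operatorname{dist}$ denoting Hamming distance, type $(\sigma',\xi)$ has residual

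$$B\big(s-\operatorname{dist}(\xi,\theta)-2N\operatorname{dist}(\sigma',\sigma)\big)+\widetilde O(1/T).$$

The types with $\sigma'\ne\sigma$ have negligible loss, and $F(x(z))=O((k'+2)NT)$. Taking $s=k'+2$ shows that the types with $\sigma'=\sigma$ have total coreset weight $\widetilde O(T)$. The residual errors therefore change $F_w$ by only $\widetilde O(1)$.

**Counting rows.** With $\mathrm i=\sqrt{-1}$, apply the functional

$$\mathcal Lg=\sum_{s=-1}^{k'+1}\mathrm i^s\big(g(s+1)-2g(s)+g(s-1)\big)$$

to $F_w-F$, viewed as a function of $s$. The timers and the zero row are affine in $s$ up to negligible errors, so they drop out. For an integer $0\le e\le k'$, up to negligible errors,

$$\varphi(B(s-e))=B(s-e)_++(\ln2)\mathbf 1[s=e].$$

The functional maps this to $(B-2\ln2)\,\mathrm i^e$. Put $E_\xi=w_{\sigma\xi}/W-1$. The coreset guarantee now gives, for every $\theta$,

$$\Big|\sum_\xi E_\xi\,\mathrm i^{\operatorname{dist}(\xi,\theta)}\Big|=O\big(\epsilon(k'+2)^22^{k'}\big)=O\big(c\,2^{k'/2}\big).$$

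The matrix $(\mathrm i^{\operatorname{dist}(\xi,\theta)})$ is the $k'$-fold tensor power of $\begin{pmatrix}1&\mathrm i\\\mathrm i&1\end{pmatrix}$, so it is $2^{k'/2}$ times a unitary matrix. Hence $\|E\|_2^2=O(c^22^{k'})$.

Every omitted type contributes one to $\|E\|_2^2$. For small $c$, at least half of the types $(\sigma,\xi)$ are therefore present, for every $\sigma$. The coreset has at least $2^{k+k'-1}=\widetilde\Omega(T/\epsilon^2)$ rows. □
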